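# THE APPROXIMABILITY OF SATISFIABLE METRIC LABELING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In restricted metric labeling, each vertex of a weighted graph picks a label from its own list, and the length of an edge is the distance between the labels of its endpoints. The hard instances of Chuzhoy and Naor have two special features: in a Yes-instance all edges can be made short simultaneously, and the gap grows only when the lists grow. We ask how large a gap such instances can have with lists of size $q$.

We give a randomized polynomial time algorithm which, whenever some labeling has all lengths at most 1, finds a labeling of expected average length $O(\log^{3/2}q)$, regardless of the sizes of the graph and the metric. It is enough that the $\ell_p$-average of the lengths be bounded for $p=\lceil\ln q\rceil$. Under this relaxed promise, and assuming the Unique Games Conjecture, it is NP-hard to achieve $o(\log^{3/2}q/\sqrt{\log\log q})$. Assuming the Rich 2-to-1 Conjecture with perfect completeness, the same holds under the original promise. For $t$ between 4 and this hardness bound, and under the same assumptions, the fraction of edges that can efficiently be given length at most $t$ is $\exp(-\Theta(\min\{\log q,\ \log^3q/t^2\}))$.

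**Key words.** metric labeling, two-prover games, perfect completeness, semidefinite programming, hardness of approximation.

**AMS subject classifications.** 68Q17, 68W25, 90C22

## 1. Introduction.

Metric labeling was introduced by Kleinberg and Tardos [13] as a model of classification with pairwise relationships. In its *restricted* form, we are given a graph $G=(V,E)$ with nonnegative edge weights $w_e$ summing to 1, a metric space $(L,d)$, and a list $L(v)\subseteq L$ of at most $q$ labels for each vertex. A labeling $f$ chooses $f(v)\in L(v)$ for every $v$, and gives the edge $uv$ the *length* $d(f(u),f(v))$. Put

$$Q_p(f)=\Big(\sum_{e=uv}w_e\,d(f(u),f(v))^p\Big)^{1/p},$$

let $Q_\infty(f)$ be the largest length, and let $\mathrm{OPT}_p=\min_fQ_p(f)$. The usual objective is $Q_1$.

The best known approximation factors are $O(\log|L|)$ [13, 8] and $O(\log|V|)$ [1]. Chuzhoy and Naor [6] ruled out constant factors unless P=NP. Karloff et al. [10] proved a logarithmic integrality gap for the earthmover relaxation, which Manokaran et al. [17] turned into hardness under the Unique Games Conjecture (UGC) [11]. Chen and Zhu [5] recently obtained almost logarithmic hardness for the special case of 0-extension by the same route.

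The reductions of [6] differ from these later ones in having perfect completeness: their Yes-instances satisfy $\mathrm{OPT}_1=\mathrm{OPT}_\infty$. The first reduction takes a two-prover game and measures distance in the graph of consistent answers. With parallel repetition [21], all but a $q^{-\Omega(1)}$ fraction of the edges become inconsistent, but inconsistent answers are only at distance 3. The second reduction gives up soundness amplification to obtain long distances. It uses $k$ provers and lists of size $2^{O(k^2)}$, and has gap $\Omega(k)=\Omega(\sqrt{\log q})$.

This leaves two questions. Is the gap of such a reduction limited by the number of answers? And can small soundness and long distances be had together? The known algorithms do not answer the first question, since $|L|$ and $|V|$ are unbounded for fixed $q$. Indeed, without a promise, the UGC rules out every constant factor already for $q=2$.

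*Our Results.* We give an algorithm with

$$\mathbb E\,Q_1(f)\le O\big(q^{2/p}\log^{3/2}q\big)\cdot\mathrm{OPT}_p$$

for every integer $p\ge2$ and for $p=\infty$ (Theorem 4.4). Thus, unless NP $\subseteq$ BPP, a reduction whose Yes-instances have $\mathrm{OPT}_1=\mathrm{OPT}_\infty$ has gap $O(\log^{3/2}q)$. For $p<2$, no bound depending only on $q$ is possible under the UGC (Proposition 5.7).

The exponent $3/2$ is optimal. Under the UGC, for every finite $p$ it is NP-hard to distinguish $\mathrm{OPT}_p\le2$ from $\mathrm{OPT}_1\ge\Omega(\log^{3/2}q/\sqrt{\log\log q})$ (Theorem 5.6). Under the Rich 2-to-1 Conjecture with perfect completeness [3], the Yes-instances can be taken exactly satisfiable. These instances come from two-prover games, just as in the first reduction of [6].

We also answer the second question. Let $4\le t\le c\log^{3/2}q/\sqrt{\log\log q}$. Under the same promises and hypotheses, the weight of edges that can efficiently be given length at most $t$ is

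$$\exp\big(-\Theta(\min\{\log q,\ \log^3q/t^2\})\big)$$

(Theorems 3.3 and 5.6). In particular, soundness $q^{-\Omega(1)}$ is compatible with distance $\Theta(\log q)$, and with no larger order of distance.

A proof of the UGC has been announced [20], and it makes the results for finite $p$ unconditional; we keep the hypothesis explicit. Perfect completeness has also been announced for 2-to-1 games [19], but we need richness as well, which to our knowledge is open. We do not close the factor $\sqrt{\log\log q}$, and we do not claim that the factor $q^{2/p}$ is optimal.

Our bound is the product of two familiar losses: $\log q$ for partitioning a metric [8], and $\sqrt{\log q}$ for Gaussian rounding, as in the unique games algorithm of Charikar et al. [4]. The algorithm telescopes volume growth over scales, following [8, 14]. Its new ingredient is an embedding of each list that is stable along edges, even though adjacent lists need not be in bijection. The reduction follows the noise stability method of [12, 18] and its adaptation to rich games in [2, 3]. Its new ingredient is a four-point argument in trees, which shows that the two losses multiply. Large girth has been exploited in other ways for label cover [7] and 0-extension [22].

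*Organization.* Section 2 collects the tools. Section 3 gives a simple algorithm for a single distance $t$, and Section 4 extends it to the average length. Section 5 contains the hardness results.

## 2. Preliminaries.

Throughout, $q\ge3$, $\Lambda=\ln q$, and $\Delta(t)=\min\{\Lambda,\Lambda^3/t^2\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times are expected running times, and we ignore numerical precision as is customary.

A two-prover game is a weighted bipartite graph with a set of answers at each vertex and a set of accepted pairs on each edge. Its *game instance* [6, Section 3] has a label $(v,a)$ for each vertex $v$ and answer $a$, and these labels form $L(v)$. The label graph $G_L$ joins the accepted pairs, and $d$ is its shortest path metric, with distance $|L|$ between components. The instance is *satisfiable* if some labeling gives all edges length 1.

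Our algorithms solve the following semidefinite program, in which we assume there are no loops or isolated vertices. For every edge $e=uv$ there are pairwise orthogonal vectors $\mathbf x_{e,a,b}$, for $a\in L(u)$ and $b\in L(v)$, whose squared norms $\mu_e(a,b)$ sum to 1. There are also vertex vectors, with

$$\mathbf x_{u,a}=\sum_b\mathbf x_{e,a,b},\qquad \mathbf x_{v,b}=\sum_a\mathbf x_{e,a,b}.$$

We minimize $\sum_ew_e\lambda_e^p$, where $\lambda_e^p=\sum_{a,b}\mu_e(a,b)d(a,b)^p$. Every labeling gives a solution, so the optimum is at most $\mathrm{OPT}_p^p$. The vectors of a vertex $v$ are orthogonal and define a distribution $\mu_v(a)=\|\mathbf x_{v,a}\|^2$, and $\mu_e$ is a coupling of $\mu_u$ and $\mu_v$. We discard labels and pairs of mass zero.

LEMMA 2.1 (correlated sampling [13]). *Given distributions $P_v$ on a finite set, one can efficiently sample $s_v\sim P_v$ jointly so that $\Pr[s_u=s_v]\ge(1-\theta)/(1+\theta)$ for all $u,v$, where $\theta$ is the total variation distance between $P_u$ and $P_v$.*

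The next lemma is the Gaussian threshold rounding of [9, 4].

LEMMA 2.2. *For a finite subset $Y$ of a Hilbert space and $\tau\ge1$, one can sample, in time $\mathrm{poly}(|Y|,e^{\tau^2})$, a function $h$ on $Y$ such that, with $\delta=\|y-y'\|$:*

1. $\Pr[h(y)\ne h(y')]\le C\tau\delta$;
2. $\Pr[h(y)=h(y')]\le e^{-c\tau^2}$ *if* $\delta\ge1/4$;
3. $\Pr[h(y)=h(y')]\ge c_0e^{-C\tau^2\delta^2}$, *where $c_0>0$ is absolute.*

*Proof.* Take unit vectors $\hat y$ with $\langle\hat y,\hat y'\rangle=e^{-\delta^2/2}$; the Gaussian kernel is positive semidefinite. Their angle $\theta$ is at most $\min\{\delta,\pi/2\}$, and is at least $c$ if $\delta\ge1/4$. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and let $h(y)$ be the first $i$ with $\langle g_i,\hat y\rangle\ge\tau$. If $A,A'$ are these events for $y,y'$ in one trial, then $\Pr[h(y)=h(y')]=\Pr[A\cap A']/\Pr[A\cup A']$. The Gaussian tail $\bar\Phi(x)$ is $\Theta(e^{-x^2/2}/x)$ for $x\ge1$, and $\bar\Phi(x)e^{x^2/2}$ is decreasing.

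Project $g$ to the plane of $\hat y,\hat y'$. Its norm is at least $\tau$ with probability $e^{-\tau^2/2}$. Given the norm, $A$ and $A'$ are arcs that differ by a rotation through $\theta$. Hence $\Pr[A\triangle A']\le\theta e^{-\tau^2/2}/\pi$, which gives (1).

Let $G_1,G_2$ be the coordinates along and across the bisector. The event $A\cap A'$ is $G_1\cos(\theta/2)\ge\tau+|G_2|\sin(\theta/2)$. Dropping the last term gives (2). The event contains $\{|G_2|\le1,\ G_1\ge\tau'\}$ for some $\tau'\ge\tau$ with $\tau'^2\le\tau^2+C(\tau^2\theta^2+1)$, which gives (3). □

Fix an integer $m\ge3$ with $3q^{1-m}\le c_0/(6q)$ for all $q\ge3$. Fix $\tau=O(\sqrt\Lambda)$ so that the bound in (2) is at most $q^{-m-1}$.

A *2-to-1 game* has answer set $[2R]$ on the left and $[R]$ on the right. Each edge carries a 2-to-1 map $\pi$ and accepts $(i,j)$ if $\pi(i)=j$. The game is *rich* if, at every left vertex, the partition of $[2R]$ into pairs given by a random incident edge is uniformly distributed.

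THEOREM 2.3 (Braverman, Khot, and Minzer [3]). *Assuming the UGC, for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish rich 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.*

CONJECTURE 2.4 ([3]). *The same hardness holds with $1$ in place of $1-\zeta$.*

## 3. A Simple Algorithm for a Single Distance.

In this section we try to give many edges length at most $t$. We attach to each label a unit vector that changes slowly along edges and is far from the vectors of distant labels in the same list.

A *frame* is a finite set with a pseudometric $d$ and nonzero orthogonal vectors $\mathbf x_b$ whose squared norms $\mu(b)$ sum to 1. Each vertex has a frame on its list. For $\beta>0$ and a point $a$ of a frame, define

$$Z_\beta(a)=\sum_b\mu(b)e^{-\beta d(a,b)},\qquad H_\beta=-\ln Z_\beta,\qquad \gamma_\beta=H_\beta-H_{\beta/2},$$

$$\phi_\beta(a)=Z_\beta(a)^{-1/2}\sum_be^{-\beta d(a,b)/2}\,\mathbf x_b .$$

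Then $\phi_\beta(a)$ is a unit vector, and $\nu_{a,\beta}(b)=\mu(b)e^{-\beta d(a,b)}/Z_\beta(a)$ is a distribution. We write $\phi_\beta(v,a)$, and so on, for the frame of $v$. Since $Z_\beta(a)$ is nonincreasing in $\beta$ and lies in $[\mu(a),1]$,

$$0\le\gamma_\beta(a)\le\ln\frac1{\mu(a)},\qquad \sum_{\beta\in\mathbb D}\gamma_\beta(a)\le\ln\frac1{\mu(a)},\tag{3.1}$$

where $\mathbb D=\{2^j:j\in\mathbb Z\}$.

LEMMA 3.1. *If $d(a,a')=D$ in a frame, then*

$$0\le\langle\phi_\beta(a),\phi_\beta(a')\rangle\le\exp\Big(-\frac{\beta D}4+\frac{\gamma_\beta(a)+\gamma_\beta(a')}2\Big).$$

*Proof.* By the triangle and Cauchy–Schwarz inequalities,

$$\sum_b\mu(b)e^{-\beta(d(a,b)+d(a',b))/2}\le e^{-\beta D/4}\sqrt{Z_{\beta/2}(a)Z_{\beta/2}(a')}.$$

Divide by $\sqrt{Z_\beta(a)Z_\beta(a')}$. □

To compare the endpoints of an edge $e=uv$, consider the frames on the support of $\mu_e$, with vectors $\mathbf x_{e,a,b}$ and pseudometrics

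$$d_s\big((a,b),(a',b')\big)=(1-s)d(a,a')+s\,d(b,b'),\qquad 0\le s\le1.$$

Grouping terms shows that the values of $Z_\beta$ and $\phi_\beta$ at $\omega=(a,b)$ equal those of $(u,a)$ when $s=0$, and those of $(v,b)$ when $s=1$. A dot denotes the derivative in $s$.

LEMMA 3.2. *Let $p\ge2$, $\omega=(a,b)$, and $\sigma(\omega)=2\lambda_e\,\mu_e(\omega)^{-1/p}$. Then $d(a,b)\le\sigma(\omega)/2$, and for all $s$ and $\beta$,*

$$|\dot H_\beta(\omega)|\le\beta\sigma(\omega),\qquad \|\dot\phi_\beta(\omega)\|\le\beta\sigma(\omega)/2.$$

*Proof.* For a pair $\omega'$, let $\ell(\omega')$ be the distance between its two labels. Then $|\dot d_s(\omega,\omega')|\le\ell(\omega)+\ell(\omega')$. The definition of $\lambda_e$ gives $\ell(\omega)\le\sigma(\omega)/2$. The distribution $\nu=\nu_{\omega,\beta}$ is pointwise at most $\mu_e/\mu_e(\omega)$, so

$$\|\ell\|_{L^2(\nu)}\le\|\ell\|_{L^p(\nu)}\le\sigma(\omega)/2.$$

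Thus $\|\dot d_s(\omega,\cdot)\|_{L^2(\nu)}\le\sigma(\omega)$. Now $\dot H_\beta=\beta\,\mathbb E_\nu\dot d_s$. The coordinates of $\phi_\beta$ in a fixed orthonormal system are $\sqrt{\nu(\omega')}$, so $\|\dot\phi_\beta\|^2=\frac{\beta^2}4\mathrm{Var}_\nu(\dot d_s)$. □

THEOREM 3.3. *Let $p=\lceil\Lambda\rceil$ and $t\ge4$. Given an instance with $\mathrm{OPT}_p\le2$, a randomized polynomial time algorithm finds a labeling in which the edges of length at most $t$ have expected weight at least $c\,e^{-C\Delta(t)}$.*

*Proof.* Let $K$ be a large constant. The labeling attaining $\mathrm{OPT}_p$ gives length at most 4 to edges of weight at least $3/4$. So a uniformly random labeling achieves $\frac34q^{-2}$, which suffices when $t\le K\Lambda$.

For $t>K\Lambda$, let $\beta=8(m+2)\Lambda/t$. Apply Lemma 2.2 to all the vectors $\phi_\beta(v,a)$, and call $h(\phi_\beta(v,a))$ the *name* of $(v,a)$. Use Lemma 2.1 to choose, for each $v$, the name of a $\mu_v$-random label. Then draw $f(v)$ from $\mu_v$ conditioned on that name.

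The edges with $\lambda_e\le4$ have weight at least $3/4$. Fix such an edge $e=uv$, and call a pair *good* if $\mu_e(a,b)\ge q^{-m-1}$. Good pairs have total mass at least $2/3$ and have $\sigma\le8e^{m+1}$. By Lemma 3.2, the two vectors of a good pair are within distance $C\beta$. So they get the same name with probability at least

$$\rho=c_0\exp(-C\Lambda^3/t^2)\ge c_0/q,$$

where the last inequality holds for large $K$. By Lemma 2.1, $u$ and $v$ choose the same name with probability at least $\rho/3$.

Now suppose that $\mu_u(a),\mu_v(b)\ge q^{-m}$ and $d(a,b)>t$. Some pair $(a,b')$ is good. For large $K$ we have $d(b',b)\ge t/2$ and $\|\phi_\beta(u,a)-\phi_\beta(v,b')\|\le1/4$. Lemma 3.1 and (3.1) give $\langle\phi_\beta(v,b'),\phi_\beta(v,b)\rangle\le e^{-\Lambda}\le1/2$. Hence $\|\phi_\beta(u,a)-\phi_\beta(v,b)\|\ge3/4$.

The probability that some such $a,b$ share a name is therefore at most $q^{1-m}$. The probability that $u$ or $v$ picks a label of mass below $q^{-m}$ is at most $2q^{1-m}$. Together these are at most $\rho/6$, so $e$ has length at most $t$ with probability at least $\rho/6$. □

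This algorithm does not control the edges on which it fails, and these may be arbitrarily long. Repeating it at every scale is too expensive, since a list of $q$ labels can have about $q$ relevant scales. The next section charges a label only for the scales at which the mass around it grows.

## 4. The Main Approximation Result.

**4.1. Embedding the Lists.** Let $\chi(y)=\min\{1,\max\{0,2y-1\}\}$. For a point $a$ of a frame and $r\in\mathbb D$, define

$$\psi_r(a)=\bigoplus_{\beta\in\mathbb D,\ \beta r\ge2^{-7}}\chi\Big(\frac{\gamma_{\beta/2}(a)}{\beta r}\Big)\phi_\beta(a),\qquad \Psi_r(a)=\bigoplus_{r'\in\mathbb D,\ r'\ge r}\psi_{r'}(a).$$

The block $(r,\beta)$ vanishes unless $2^{-7}\le\beta r\le2\gamma_{\beta/2}(a)$. By (3.1), only finitely many blocks are nonzero, and their indices lie among polynomially many powers of two.

LEMMA 4.1. *If $d(a,a')=D>0$ in a frame and $r\le D/16$, then $\|\Psi_r(a)-\Psi_r(a')\|\ge1/4$.*

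*Proof.* We first show that

$$\gamma_\beta(a)+\gamma_\beta(a')>\beta D/4\quad\text{whenever }\beta D\le1/3.\tag{4.1}$$

The derivative of $H_\alpha(a)$ in $\alpha$ is the mean of $d(a,\cdot)$ under $\nu_{a,\alpha}$, and $\nu_{a',\alpha}\ge e^{-2\alpha D}\nu_{a,\alpha}$ pointwise. By the triangle inequality, the derivative of $H_\alpha(a)+H_\alpha(a')$ is at least $e^{-2/3}D>D/2$ for $\alpha\le\beta$. Integrating over $[\beta/2,\beta]$ proves (4.1).

By (3.1) and (4.1), there is a least $\beta\in\mathbb D$ with $\gamma_\beta(a)+\gamma_\beta(a')\le\beta D/4$, and it satisfies $\beta D>1/3$. Lemma 3.1 gives $0\le\langle\phi_\beta(a),\phi_\beta(a')\rangle\le e^{-1/24}$. By minimality, one of the two points, say $a$, has $\gamma_{\beta/2}(a)>\beta D/16$.

Take $r'\in\mathbb D$ with $D/32<r'\le D/16$. Then $r'\ge r$ and $\beta r'>2^{-7}$. The block $(r',\beta)$ of $a$ is $\phi_\beta(a)$, and that of $a'$ is a multiple of $\phi_\beta(a')$. Their distance is at least $\sqrt{1-e^{-1/12}}>1/4$. □

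LEMMA 4.2. *For every edge $e=uv$,*

$$\mathop{\mathbb E}_{(a,b)\sim\mu_e}\sum_{r\in\mathbb D}r\,\|\Psi_r(u,a)-\Psi_r(v,b)\|\le Cq^{2/p}\Lambda\,\lambda_e.$$

*Proof.* Since $\sum_{r\le r'}r=2r'$, it suffices to prove this for $\psi_r$. Fix $\omega=(a,b)$, write $\sigma=\sigma(\omega)$, and use the frames $d_s$. The block $(r,\beta)$ is Lipschitz in $s$, and its derivative vanishes unless $\beta r\le2\gamma_{\beta/2}(\omega)$. By Lemma 3.2, $r$ times the norm of this derivative is at most

$$r\Big(\frac{\beta\sigma}2+2\cdot\frac{3\beta\sigma/4}{\beta r}\Big)\le200\,\sigma\beta r,$$

where we used $\beta r\ge2^{-7}$. For fixed $s$ and $\beta$, the relevant values of $\beta r$ sum to at most $4\gamma_{\beta/2}(\omega)$. Summing over $\beta$ with (3.1) and integrating over $s$, we get

$$\sum_rr\,\|\psi_r(u,a)-\psi_r(v,b)\|\le800\,\sigma\ln\frac1{\mu_e(\omega)}.$$

It remains to bound $\sum_\omega\mu_e(\omega)^{1-1/p}\ln(1/\mu_e(\omega))$, which has at most $q^2$ terms. By Hölder's inequality, the terms with $\mu_e(\omega)\ge q^{-8}$ contribute at most $8\Lambda q^{2/p}$. Each other term is at most $C\mu_e(\omega)^{1/4}\le Cq^{-2}$. □

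**4.2. The Rounding.** Independently for each $r\in\mathbb D$, apply Lemma 2.2 to the vectors $\Psi_r(v,a)$, obtaining a function $h_r$. For two pairs $(u,a)$ and $(v,b)$, let $\tilde d$ be the largest $r$ at which $h_r$ separates them, or 0 if there is none. This function satisfies the ultrametric inequality. Let $N_r(v,a)$ be the sequence of hash values of $(v,a)$ at the scales $r'\ge r$.

We round as Kleinberg and Tardos [13] do for hierarchical trees. Going from large scales to small ones, each vertex $v$ samples the next symbol of $N_r$ from its law under $\mu_v$, conditioned on the symbols already chosen. All vertices use Lemma 2.1 at each scale.

We may start at the diameter of $L$, above which all $\Psi_r$ vanish. By Lemma 4.1, after an expected polynomial number of scales the sequence identifies a single label $f(v)$ in each list. For the analysis we let the process continue forever. Given the hash functions, $f(v)$ has law $\mu_v$.

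LEMMA 4.3. *For every edge $e=uv$, $\ \mathbb E\,d(f(u),f(v))\le Cq^{2/p}\Lambda^{3/2}\lambda_e$.*

*Proof.* First fix the hash functions, and let $W=\mathbb E_{(a,b)\sim\mu_e}\tilde d((u,a),(v,b))$. Let $P_u,P_v$ be the laws of the sequences at $u$ and $v$, and let $\theta_r$ be their total variation distance on $N_r$. By Lemma 2.1, the two vertices first disagree at scale $r$ with probability at most

$$\sum_N\min\{P_u(N),P_v(N)\}\,\|P_u(\cdot\mid N)-P_v(\cdot\mid N)\|_1\le2\theta_r+2\theta_{2r}\le4\theta_r,$$

where $N$ ranges over the values of $N_{2r}$. Since $\theta_r\le\Pr_{\mu_e}[\tilde d\ge r]$, the expected value of $\tilde d((u,f(u)),(v,f(v)))$ is at most $8W$.

Let $\xi$ be the largest ratio $d/\tilde d$ over pairs of distinct labels of $v$, or 0 if $v$ has only one label. Draw $b$ from $\mu_e$ conditioned on its first coordinate being $f(u)$, so that $(f(u),b)\sim\mu_e$. Then

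$$d(f(u),f(v))\le d(f(u),b)+\xi\cdot\Big[\tilde d\big((u,f(u)),(v,b)\big)+\tilde d\big((u,f(u)),(v,f(v))\big)\Big].$$

The right side has expectation at most $\lambda_e+9\xi W$.

We now average over the hash functions. Define $\xi_r\ge\xi$ in the same way as $\xi$, but ignoring $h_r$. Two labels of $v$ at distance $D$ are left together by each scale $r'\le D/16$ independently, with probability at most $q^{-4}$. Hence $\Pr[\xi_r>2^{j+5}]\le q^2q^{-4j}\le4^{-j}$ for $j\ge1$, and $\mathbb E\xi_r\le C$. Since $\xi_r$ is independent of $h_r$,

$$\mathbb E[\xi W]\le\mathop{\mathbb E}_{(a,b)\sim\mu_e}\sum_rr\cdot\mathbb E\xi_r\cdot\Pr[h_r\text{ separates }(u,a),(v,b)].$$

By Lemmas 2.2(1) and 4.2, this is at most $C\tau q^{2/p}\Lambda\lambda_e$. □

**4.3. The Approximation Factor.** We sum Lemma 4.3 over the edges and use $\sum_ew_e\lambda_e\le(\sum_ew_e\lambda_e^p)^{1/p}\le\mathrm{OPT}_p$. If $p>\lceil\Lambda\rceil$, we run the algorithm with $\lceil\Lambda\rceil$ instead, since $\mathrm{OPT}_p$ is nondecreasing in $p$. This proves the following.

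THEOREM 4.4. *Let $p\ge2$ be an integer or $\infty$. For restricted metric labeling with lists of size at most $q$, a randomized polynomial time algorithm finds a labeling $f$ with $\mathbb E\,Q_1(f)\le Cq^{2/p}\Lambda^{3/2}\,\mathrm{OPT}_p$. In particular, on satisfiable game instances the expected cost is $O(\log^{3/2}q)$.*

## 5. The Main Hardness Result.

Fix a large $q$ and an integer $1\le t\le\Lambda^{3/2}$. The answers of our provers are vertices of an expander whose edges are subdivided into $s\approx\max\{1,t/\Lambda\}$ parts. This graph looks like a tree up to distance $s\Lambda$, while a random walk needs only about $s^2$ steps to cross a subdivided edge. The exponent $\Lambda/s^2$ in the soundness comes from comparing these two facts.

**5.1. The Answer Space.** We use the graphs of Lubotzky, Phillips, and Sarnak [16]. Let $p_1\equiv1\pmod4$ be prime, and let $p_2\equiv1\pmod{4p_1}$ be a large prime. Then $PSL_2(p_2)$ has an explicit Cayley graph with $(p_1+1)/2$ generators and their inverses, with girth at least $2\log_{p_1}p_2$, and with all nontrivial eigenvalues at most $2\sqrt{p_1}$ in absolute value.

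Take $p_1=5$, and choose $p_2$ so that $\Gamma=PSL_2(p_2)$ has order between $q^{1/3}$ and $q^{1/2}$. Let $X$ be its Cayley graph with each edge replaced by a path of $s=\lceil Ct/\Lambda\rceil$ edges, where $C$ is large enough that the girth exceeds $8t+1$. Then $k=|X|\le q$, and $\Gamma$ acts freely on the vertices of $X$ by automorphisms. We write $d_X$ for distance in $X$.

LEMMA 5.1. *Every symmetric stochastic matrix on $X$ whose entries on the edges are at least $1/576$ has spectral gap at least $\epsilon=c/s^2$.*

*Proof.* For $F:X\to\mathbb R$, let $D=\sum_{ab\in E(X)}(F(a)-F(b))^2$, and let $\bar F$ be the mean of $F$ on $\Gamma$. Expansion and Cauchy–Schwarz along each path give $\sum_{a\in\Gamma}(F(a)-\bar F)^2\le CsD$. Comparing each other vertex with an end of its path gives $\sum_{a\in X}(F(a)-\bar F)^2\le Cs^2D$. The Dirichlet form of the matrix is at least $D/576$. □

Let $T$ be the walk on $X$ that moves to each neighbor with probability $1/12$ and otherwise stays put. It is symmetric and positive semidefinite, and it commutes with $\Gamma$. Both $T$ and $\Gamma$ act coordinatewise on $X^n$, which carries the uniform measure.

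Write $F=\sum_{S\subseteq[n]}F_S$ for the Efron–Stein decomposition, and $\mathbb E_i$ for averaging over coordinate $i$. Put $\mathrm{Inf}_i(F)=\sum_{S\ni i}\|F_S\|^2$ and $I(F)=\sum_i\mathrm{Inf}_i(F)$. The influence $\mathrm{Inf}_i^{\le K}$ counts only the sets with $|S|\le K$. We use the Majority Is Stablest theorem [18, Theorem 4.4], with its Gaussian bound estimated by hypercontractivity.

THEOREM 5.2. *For every $k,\epsilon$ and $\eta>0$ there is $\kappa>0$ such that, for all $n$, every $h:X^n\to[0,1]$ with all influences at most $\kappa$ satisfies*

$$\sum_S(1-\epsilon)^{|S|}\|h_S\|^2\le(\mathbb Eh)^{1+\epsilon/2}+\eta.$$

A family $(F_a)_{a\in X}$ of functions on $X^n$ is *equivariant* if $F_{ga}(gx)=F_a(x)$ for all $g\in\Gamma$. Define $\delta_0$ by

$$\delta_0^4=3(4t+1)^2|\Gamma|^{-\epsilon/4}.$$

The next lemma is the core of the reduction. A random label may wander over a large ball, but the path between two independent copies of it is likely to meet the path between two more. This reduces approximate agreement to exact agreement.

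LEMMA 5.3. *There is $\kappa>0$, independent of $n$, with the following property. Let $(F_a)$ be equivariant and nonnegative with $\sum_aF_a=1$, and suppose that all influences of all $TF_a$ are at most $\kappa$. Then for every $o:X^n\to X$,*

$$\mathbb E_x\sum_{a:\ d_X(a,o(x))\le2t}TF_a(x)\le\delta_0.$$

*Proof.* Let $\delta(x)$ be the inner sum. If $d_X(a,b)\le4t$, let $[a,b]$ be the vertex set of the unique shortest path from $a$ to $b$. Otherwise let $[a,b]=\emptyset$. For $z\in X$, define the $[0,1]$-valued functions

$$A_z(x',x'')=\sum_{a,b:\ z\in[a,b]}F_a(x')F_b(x''),\qquad h_z(x)=\sum_{a,b:\ z\in[a,b]}TF_a(x)\,TF_b(x).$$

Let $x',x''$ be independent $T$-steps from a uniform $x$, and let $U$ denote conditional expectation given $x$. Then $h_z=UA_z$. The means $\bar h_z=\mathbb Eh_z$ sum to at most $4t+1$ and are constant on $\Gamma$-orbits. Hence $\bar h_z\le(4t+1)/|\Gamma|$.

Draw $a_1,\dots,a_4$ independently from the distribution $(TF_a(x))_a$. Then $\sum_zh_z(x)^2$ is the expected size of $[a_1,a_2]\cap[a_3,a_4]$. With probability $\delta(x)^4$, all four points lie in the ball of radius $2t$ around $o(x)$. This ball is a tree, and its paths are shortest paths of $X$.

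At least two of the three pairings of four points in a tree give intersecting paths. Indeed, if one pairing gives disjoint paths, then an edge separating them lies on all four paths of the other pairings. By symmetry and Jensen's inequality,

$$\sum_z\|h_z\|^2\ge\tfrac23(\mathbb E\delta)^4.\tag{5.1}$$

In the other direction,

$$\|h_z\|^2=\langle U^*h_z,A_z\rangle\le\langle h_z,UU^*h_z\rangle^{1/2}\,\bar h_z^{1/2}.$$

Here $UU^*=M^{\otimes n}$, where $M$ is the symmetric, stochastic, positive semidefinite matrix

$$M(a,b)=\sum_{a',a''}\frac{T(a,a')T(a,a'')T(b,a')T(b,a'')}{\sum_{a_0}T(a_0,a')T(a_0,a'')},$$

with terms of zero denominator omitted. For adjacent $a,b$, the term $a'=a''=a$ is at least $1/576$. So Lemma 5.1 gives $\langle h_z,UU^*h_z\rangle\le\sum_S(1-\epsilon)^{|S|}\|(h_z)_S\|^2$.

Since $|h_z(x)-h_z(y)|\le2\sum_a|TF_a(x)-TF_a(y)|$, the influences of $h_z$ are at most $4k^2\kappa$. For small $\kappa$, Theorem 5.2 therefore yields $\|h_z\|^2\le\bar h_z^{1+\epsilon/4}+\sqrt\eta$. Taking $\eta$ small, we get

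$$\sum_z\|h_z\|^2\le2(4t+1)^2|\Gamma|^{-\epsilon/4}.$$

Together with (5.1), this proves the lemma. □

**5.2. A Two-Prover Protocol.** An *$X$-game* is a loopless weighted multigraph in which each edge $e$, oriented from $u$ to $v$, carries an element $g_e\in\Gamma$. The *error* of $e$ under a labeling $f$ by vertices of $X$ is $d_X(g_ef(u),f(v))$.

We build an $X$-game from a rich 2-to-1 game. In the rest of this subsection, $O(\cdot)$ and $o(1)$ refer to $R\to\infty$, with $q$ and $t$ fixed.

Let $\mathcal E\subseteq X^{2R}$ be the set of words in which every letter occurs an even number of times. Let $\rho$ be the density of the uniform distribution on $\mathcal E$. We have

$$1_{\mathcal E}(x)=2^{-k}\sum_{\chi\in\{\pm1\}^X}\prod_i\chi(x_i),$$

and $\|T\chi\|<1$ for nonconstant $\chi$. It follows that $\Pr[\mathcal E]\ge2^{1-k}$, that $\rho\le2^k$, and that $\|T\rho-1\|=o(1)$.

For $y\in X^R$ with letter counts $(n_a)$, put

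$$\theta(y)=\frac{k^R}{|\mathcal E|}\binom{2R}{(2n_a)}\Big/\binom R{(n_a)}.$$

This is a probability density. If $y$ has density $\theta$ and $\pi$ is the map on a random edge at a given left vertex, then $y\circ\pi$ is uniform on $\mathcal E$. Indeed, its counts have the right law, and richness makes its law invariant under permutations of the positions.

We need two further properties of $\theta$. Stirling's formula gives $(4n/e)^n\le(2n)!/n!\le\sqrt2\,(4n/e)^n$. So the ratio of multinomials is at most $\sqrt2\,R^R/\prod_an_a^{n_a}\le\sqrt2\,k^R$, and $\theta\le2^k$.

Also, changing one letter from $a$ to $b\ne a$ multiplies $\theta$ by $(2n_a-1)/(2n_b+1)$. For uniform $y$, the counts have variance $O(R)$, and they all exceed $R/(2k)$ except with exponentially small probability. Hence, if $y'$ is obtained from a uniform $y$ by resampling any one coordinate,

$$\mathbb E(\theta(y)-\theta(y'))^2=O(1/R).\tag{5.2}$$

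The verifier proceeds as follows.

- Choose a random edge $(u,v,\pi)$ of the rich game, a word $y\in X^R$ with density $\theta$, and a uniform $g\in\Gamma$.
- Obtain $x\in X^{2R}$ from $y\circ\pi$ by two steps of $T$.
- Send $(u,x)$ to the first prover and $(v,gy)$ to the second. These questions are joined by an edge carrying $g$, weighted by its probability.

LEMMA 5.4. *If the rich game has value at least $1-\zeta$, then some labeling has error at most 2 on edges of weight at least $1-\zeta$. There is $\zeta_0=\zeta_0(q,t)>0$ such that, if the value is at most $\zeta_0$, then under every labeling the edges of error at most $2t$ have weight less than $3\delta_0$.*

*Proof.* For the first part, let $i_u,j_v$ be the answers in the rich game, and put $f(u,x)=x_{i_u}$ and $f(v,y)=y_{j_v}$. The error is at most 2 whenever $\pi(i_u)=j_v$.

For the second part, every game has value at least $1/R$, so we may assume that $R$ is large. Suppose that $f$ has error at most $2t$ on weight at least $3\delta_0$. Then, with probability at least $\delta_0$ over $u$, the conditional weight of these edges is at least $2\delta_0$. Fix such a $u$.

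*Finding an answer for $u$.* For each right vertex $v$, the family $F^v_a(y)=\Pr_g[g^{-1}f(v,gy)=a]$ is equivariant. Define $J_a$ on $X^{2R}$ by requiring that, for all functions $G$,

$$\langle J_a,G\rangle=\mathbb E_{v,\pi}\langle F^v_a,G_\pi\rangle,\qquad\text{where }G_\pi(y)=\theta(y)G(y\circ\pi)$$

and $(v,\pi)$ is a random edge at $u$. The family $(J_a)$ is nonnegative and equivariant, and $\sum_aJ_a=\rho$. Our assumption on $u$ reads

$$\mathbb E_x\sum_{a:\ d_X(a,f(u,x))\le2t}T^2J_a(x)\ge2\delta_0.$$

Let $F_a=TJ_a/T\rho$, with $F_a=1/k$ where $T\rho=0$. Then $\sum_a|F_a-TJ_a|=|1-T\rho|$, which has norm $o(1)$. Applying Lemma 5.3 to $(F_a)$, we obtain $i$ and $a$ with $\mathrm{Inf}_i(T^2J_a)\ge\kappa/2$. We give $u$ the answer $i$.

Put $G=T^4(J_a-\mathbb E_iJ_a)$. Then $|G|\le2^k$ and $\mathbb E_iG=0$. Also $I(G)=O(1)$ by Lemma 5.1, and

$$\mathbb E_{v,\pi}\langle F_a^v,G_\pi\rangle=\mathrm{Inf}_i(T^2J_a)\ge\kappa/2.\tag{5.3}$$

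*Passing through the projection.* We claim that

$$\mathbb E_\pi I(G_\pi)=O(1),\qquad \mathbb E_\pi\|\mathbb E_{\pi(i)}G_\pi\|^2=O(1/R).\tag{5.4}$$

We use the following observation. Suppose that a word is uniform on $\mathcal E$, and that we resample one position, each position being chosen with conditional probability $O(1/R)$. Since $\rho\le2^k$, the mean square change in $G$ is $O(I(G)/R)=O(1/R)$.

Let $y$ be uniform, let $y'$ be obtained by resampling coordinate $j$, and let $\pi^{-1}(j)=\{i_1,i_2\}$. Put $x=y\circ\pi$ and $x'=y'\circ\pi$. Let $x''$ agree with $x'$ at $i_1$ and with $x$ elsewhere. Then

$$G_\pi(y')-G_\pi(y)=\theta(y)[G(x'')-G(x)]+[\theta(y')-\theta(y)]G(x'')+\theta(y')[G(x')-G(x'')].$$

The middle term has mean square $O(1/R)$ by (5.2).

For the first claim, take $j$ uniform and order $i_1,i_2$ at random. After weighting by $\theta(y)$, the word $x$ is uniform on $\mathcal E$, and $x''$ resamples an independent uniform position of it. Since $\theta\le2^k$, the first term has mean square $O(1/R)$. The last term is symmetric. The left side has mean square $2\,\mathbb E_\pi I(G_\pi)/R$, which proves the first claim.

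For the second claim, take $j=\pi(i)$ and $i_1=i$. Then $G_\pi(y')$ equals $\theta(y)G(x'')$ plus the last two terms. Given $y$ and $\pi$, the mean of $\theta(y)G(x'')$ is $\theta(y)\,\mathbb E_iG(x)=0$. So it suffices to bound the mean square of the last term.

After weighting by $\theta(y')$, the word $x'$ is uniform on $\mathcal E$, and $x''$ resamples its position $i_2$. Given $x'$, this position is uniform among the other positions that carry the letter $x'_i$. There are at least $R/k$ of these, except with exponentially small probability. The observation applies, and (5.4) follows.

*Finding answers on the right.* Split $G_\pi$ in (5.3) into its components with $\pi(i)\notin S$, those with $\pi(i)\in S$ and $|S|>K$, and the rest. By (5.4), the first two parts contribute $O(R^{-1/2}+K^{-1/2})$. This is at most $\kappa/4$ for large $R$ and a suitable $K=K(q,t)$. Since $\|G_\pi\|\le4^k$, Cauchy–Schwarz gives

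$$\mathbb E_{v,\pi}\,\mathrm{Inf}^{\le K}_{\pi(i)}(F_a^v)\ge\kappa':=(4^{-k-1}\kappa)^2.$$

For each $v$ we have $\sum_{j,a}\mathrm{Inf}_j^{\le K}(F^v_a)\le K$. So $v$ can choose each answer $j$ with probability at least $\frac1K\sum_a\mathrm{Inf}_j^{\le K}(F_a^v)$. The rich game then has value at least $\delta_0\kappa'/K$, which is independent of $R$. This is a contradiction for small $\zeta_0$. □

**5.3. The Graph and the Label Set.** Short cycles of questions could create shortcuts in the label graph, like the paths of length 3 exhibited in [6]. We remove these cycles with a version of the sparse incomparability lemma; see [15, 7] for earlier versions.

LEMMA 5.5. *Fix $X,t$ and $\eta>0$. Any $X$-game can be transformed in polynomial time into one of girth greater than $t+1$, preserving bipartiteness, so that:*

1. *every old labeling gives a new one with the same distribution of errors;*
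2. *for any threshold, the maximum weight of edges with error at most that threshold increases by at most $\eta$.*

*Proof.* Take a graph from [16] on a group $\mathcal H=PSL_2(p_2)$, with $p_1$ a large constant. Set aside two generators $\alpha,\beta$ and their inverses, and let $S$ consist of the remaining generators and inverses. The Cayley graph of $S$ has normalized nontrivial eigenvalues at most $(2\sqrt{p_1}+4)/(p_1-3)\le\eta/k$ in absolute value. The same holds for every conjugate of $S$.

Give the edges distinct words $c_e\in\{\alpha,\beta\}^l$, where $l=\lceil\log_2|E|\rceil$. The new vertex set is $V\times\mathcal H$. Replace $e=uv$ by the edges from $(u,\gamma)$ to $(v,\gamma c_e\sigma c_e^{-1})$, for $\gamma\in\mathcal H$ and $\sigma\in S$. They carry $g_e$ and share $w_e$ equally.

Copying labels proves (1). For (2), label each old vertex by the label of an independent random copy. By the expander mixing lemma, the probability of any event about the two labels of an edge changes by at most $k\cdot\eta/k$.

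A cycle of length at most $t+1$ would give a relation $\prod_ic_{e_i}\sigma_i^{\pm1}c_{e_i}^{-1}=1$. If $e_i=e_{i+1}$, the two steps go in opposite directions and $\sigma_i\ne\sigma_{i+1}$, so they do not cancel. If $e_i\ne e_{i+1}$, a nontrivial word in $\alpha,\beta$ separates them. The relation therefore reduces to a nonempty word of length at most $(t+1)(2l+1)$. We can choose $p_2=|E|^{O(1)}$ so that the girth of the Cayley graph is larger than this. □

Apply Lemma 5.5 with $\eta=\delta_0$ to the protocol of Section 5.2. Let the verifier accept when the error is at most 2, and form the game instance. Its lists have size $k\le q$, and its size is polynomial.

**5.4. Hardness of Approximation Proof.**

**5.4.1. Yes-Instances.** Suppose that the rich game has value at least $1-\zeta$. By Lemmas 5.4 and 5.5, some labeling gives length 1 to edges of weight at least $1-\zeta$. If the value is 1, the instance is satisfiable.

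In general, every edge has length at most $2k+1$, since we can follow a path of $X$ while crossing that edge back and forth in $G_L$. So $\mathrm{OPT}_p^p\le1+\zeta(2k+1)^p$. For a given finite $p\ge1$, we choose $\zeta\le\zeta_0$ small enough that $\mathrm{OPT}_p\le2$.

**5.4.2. No-Instances.** We claim that an edge $e$ of length at most $t$ has error at most $2t$. A path of at most $t$ steps in $G_L$ between the two labels projects to a walk between the endpoints of $e$. By the girth bound, this walk and $e$ together span a tree.

On this tree, choose $\gamma_v\in\Gamma$ so that $g_{e'}=\gamma_v^{-1}\gamma_u$ for each of its edges $e'=uv$. Map each label $(v,a)$ on the path to $\gamma_va\in X$. Each step moves the image by at most 2, and the distance between the first and last images is the error of $e$. This proves the claim.

By Lemmas 5.4 and 5.5, if the rich game has value at most $\zeta_0$, then under every labeling the edges of length at most $t$ have weight at most $4\delta_0$.

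**5.4.3. The Hardness Factor.** Since $\epsilon=c/s^2$ and $s=\lceil Ct/\Lambda\rceil$,

$$4\delta_0\le C\sqrt t\,e^{-c_1\Delta(t)}$$

for an absolute constant $c_1>0$. Suppose that $t\le c\Lambda^{3/2}/\sqrt{\ln\Lambda}$ with $c$ small. Then $\Delta(t)\ge\min\{\Lambda,c^{-2}\ln\Lambda\}$, so for large $q$ the bound is at most $e^{-c_1\Delta(t)/2}\le1/2$. In particular, No-instances have $\mathrm{OPT}_1\ge t/2$. We have proved the following.

THEOREM 5.6. *There is $c>0$ such that the following holds for all sufficiently large $q$, all finite $p\ge1$, and all integers $1\le t\le c\Lambda^{3/2}/\sqrt{\ln\Lambda}$. Assuming the UGC, it is NP-hard to distinguish between game instances with lists of size at most $q$ in which*

- *$\mathrm{OPT}_p\le2$, and those in which*
- *under every labeling, the edges of length at most $t$ have weight at most $e^{-c\Delta(t)}$.*

*In particular, it is NP-hard to distinguish $\mathrm{OPT}_p\le2$ from $\mathrm{OPT}_1\ge\Omega(\log^{3/2}q/\sqrt{\log\log q})$. Assuming Conjecture 2.4, both statements hold with "satisfiable" in place of "$\mathrm{OPT}_p\le2$".*

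Finally, the restriction $p\ge2$ in Theorem 4.4 is necessary.

PROPOSITION 5.7. *Assume the UGC, and let $1\le p<2$. For every constant $B>2$, it is NP-hard to distinguish $\mathrm{OPT}_p\le2$ from $\mathrm{OPT}_1\ge B$ for restricted metric labeling with lists of size 2.*

*Proof.* For small $\eta$, it is hard to distinguish graphs with a cut missing weight at most $\eta$ from graphs in which every cut misses weight at least $c\sqrt\eta$ [12, 18]. View such a graph as an $X$-game in which $X$ is a single edge and every $g_e$ swaps its ends. Apply Lemma 5.5 with $t=\lfloor\eta^{-1/p}\rfloor$ and tolerance $c\sqrt\eta/2$. Join the pairs of error 0 in the label graph, and truncate its metric at $t$.

By the argument of Section 5.4.2, cut edges have length 1 and uncut edges have length $t$. Thus $\mathrm{OPT}_p\le2$ in the first case. In the second case $\mathrm{OPT}_1\ge ct\sqrt\eta/2$, which tends to infinity as $\eta\to0$. □
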